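\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cD}{\mathcal D}
\newcommand{\tlow}{\theta_{\mathrm{low}}}
\newcommand{\thigh}{\theta_{\mathrm{high}}}

\title{Proof-of-Useful-Work Equilibria from One Monotone Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Pass's model of a proof-of-useful-work blockchain, compute of constant unit cost is divided among mining, inference, and ``duplex'' work, which yields both inference and security with overheads $\alpha\ge1$ and $\gamma>1$. His main theorem determines the non-degenerate competitive equilibria at each positive token--inference ratio, provided that demand is weakly decreasing and positive at the cost of compute. The original proof goes through the possible sets of active activities one at a time.

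We give a shorter, self-contained proof of the whole theorem that avoids this enumeration. The equilibrium conditions for mining and for inference each say that an output is the larger of two numbers. Substituting these two maxima turns the profit of duplex work into an explicit monotone function of one variable. Existence and uniqueness can be read off its graph: its two kinks give the two regime thresholds, and its flat part gives the continuum of equilibria in the knife-edge case.
\end{abstract}

\section{Introduction}

A proof-of-work blockchain~\cite{Nakamoto} pays miners for computation whose only product is the security of the ledger. In a \emph{proof of useful work} (PoUW)~\cite{BRSV,KW}, the computation has a second product that can be sold, such as machine-learning inference. The markets for security and for inference then have to be solved together. Pass~\cite{Pass} introduced a competitive model of the two markets and found its equilibria in closed form. They fall into three regimes, which he named \emph{Bitconia}, \emph{Fortessia} and \emph{Duplexia}.

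\paragraph{Must we guess which activities are active?}
Free entry imposes an equation on an activity that is in use and an inequality on one that is not. It is therefore natural to guess the active set, solve the equations, and work out for which parameters the inequalities hold. This is the route taken in~\cite{Pass}.

\paragraph{Our Results in a Nutshell:}
No guess is needed. Measure duplex work relative to inference spending. This one number determines every price and quantity, and the only condition left on it is a break-even condition for a monotone function. We obtain all of Pass's characterization in this way, including robustness and the boundary cases. Beyond elementary algebra, the proof uses only the intermediate value theorem.

\subsection{The Main Theorem}

A compute operation costs $e>0$. Used for solo mining ($M$) it yields one unit of security, and used for solo inference ($L$) it yields one unit of inference. Used for duplex work ($D$) it yields $1/\alpha$ units of inference together with $1/\gamma$ units of security. The number $\Delta=1/\alpha+1/\gamma-1$ is the advantage of duplex work over the solo activities. The \emph{token--inference (T/I) ratio} $\theta$ is the dollar value of the block reward divided by spending on inference. An equilibrium is \emph{non-degenerate} if both outputs are positive.

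\begin{theorem}[Pass~\cite{Pass}; informal, see Theorem~\ref{thm:main}]
Let $\alpha\ge1$, $\gamma>1$ and $\theta>0$, and let inference demand be weakly decreasing and positive at price $e$. If $\Delta=0$, the non-degenerate equilibria with T/I ratio $\theta$ form a segment. Otherwise there is exactly one, and it is of the following kind.
\begin{enumerate}
\item \textbf{Bitconia} ($\Delta<0$). The active activities are $M$ and $L$, and inference sells at $e$.
\item \textbf{Fortessia} ($\Delta>0$, $\theta<\alpha-1$). The active activities are $D$ and $L$, and inference sells at $e$.
\item \textbf{Duplexia} ($\Delta>0$, $\theta>\alpha-1$). All inference comes from $D$ and sells below $e$. Solo mining is active exactly when $\theta>1/(\gamma-1)$.
\end{enumerate}
On the boundary $\Delta>0$, $\theta=\alpha-1$, only $D$ is active and inference sells at $e$.
\end{theorem}

\paragraph{The idea.}
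Let $E$ be the number of compute operations that inference spending would pay for. The block reward then pays for $\theta E$ operations. Solo inference is profitable while inference output $Q$ is below $E$. So it tops up the duplex output $D/\alpha$ to $E$, and stays out if duplex work supplies that much already. Solo mining does the same for security $S$, with target $\theta E$. That is,
\[
Q=\max\{E,\,D/\alpha\},\qquad S=\max\{\theta E,\,D/\gamma\}.
\]
Duplex profit now depends only on $d=D/E$. It is constant while both solo activities have room to give way, and it falls once either has been crowded out; see Figure~\ref{fig:f}.

\subsection{Conclusions and Discussion}

\paragraph{What becomes simpler.}
The proof in~\cite[Section~3.2]{Pass} first excludes the case of three active activities when $\Delta\ne0$. For each of the four remaining patterns it then solves the zero-profit equations, checks the inactive activities, and checks positivity of the active ones, with a separate argument for $\alpha=1$ in one pattern. Finally it verifies that the resulting parameter regions fit together and examines three kinds of boundary point.

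Here the equilibrium conditions are verified once, for all parameters (Lemma~\ref{lem:reduction}). Existence and uniqueness are settled before we know which activities are active, and one criterion decides robustness everywhere. We split into ranges of $\theta$ only at the end, to evaluate a root already known to exist; this takes one linear equation for each formula in the statement. The proof also shows that the family of equilibria exhibited in~\cite{Pass} for $\Delta=0$ is complete.

\subsection{Related Work}

\paragraph{Equilibrium models of PoUW.}
The model, its terminology, and the statements of Theorem~\ref{thm:main} and Corollary~\ref{cor:compare} are due to Pass~\cite{Pass}. His is the only earlier proof that we know of. Bar-On, Komargodski and Weinstein~\cite{BKW} study finitely many miners whose reward for useful work is exogenous. Hull and Sattath~\cite{HS} study electricity use in a closely related model. They fix the dollar reward instead of $\theta$, and their basic model has no overheads, so that a single break-even equation describes it from the start.

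\paragraph{Betting with a cash reserve.}
The top-up rule is familiar from Kelly's solution of the horse race with a track take~\cite{Kelly}. Long~\cite{Long1} derives that solution by viewing cash as an implicit stake on every horse, and the corresponding maximum formula appears in~\cite[Proposition~2.1]{Long2}. In our setting duplex work plays the role of cash, the solo activities are bets at odds $\alpha$ and $\gamma$ on two horses with winning chances in the ratio $1:\theta$, and $\Delta>0$ is the track take. We claim no novelty for the rule itself. Our contribution is to observe that it governs Pass's economy after normalizing by inference spending, and to derive his theorem from it. The proof invokes no result from these papers.

\section{Model and Equilibrium Definition}

We recall the definitions of~\cite[Sections~2 and~3]{Pass}. Throughout, we fix
\begin{equation}\label{eq:primitives}
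e>0,\qquad R>0,\qquad \alpha\ge1,\qquad \gamma>1,\qquad \theta>0,
\end{equation}
where $R$ is the number of tokens issued per block. We also fix a weakly decreasing demand function $\cD:[0,\infty)\to[0,\infty)$ with $\cD(e)>0$. (Pass takes $\cD$ to be continuous as well; we do not need this.)

An \emph{outcome} is a tuple $(M,D,L,S,Q,p,P)$ of nonnegative reals. Its entries are the three activity levels, total security $S$, total inference $Q$, the inference price $p$ and the token price $P$. When $S>0$, the profits per operation are
\[
\pi_L=p-e,\qquad \pi_M=\frac{PR}{S}-e,\qquad \pi_D=\frac p\alpha+\frac{PR}{\gamma S}-e.
\]

\begin{definition}[Equilibrium]\label{def:eq}
A \emph{non-degenerate $\theta$-T/I ratio competitive equilibrium}, or \emph{equilibrium} for short, is an outcome with $S,Q>0$ that satisfies
\begin{equation}\label{eq:accounting}
Q=L+\frac D\alpha,\qquad S=M+\frac D\gamma,\qquad Q=\cD(p),\qquad \frac{PR}{pQ}=\theta,
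\end{equation}
and, for each $X\in\{M,D,L\}$, the \emph{entry conditions}
\[
X\ge0,\qquad \pi_X\le0,\qquad X\pi_X=0.
\]
It is \emph{robust} if every inactive activity makes a strict loss, that is, if no $X$ has $X=\pi_X=0$.
\end{definition}

The last equation in~\eqref{eq:accounting} includes the requirement $p>0$, without which the ratio is undefined.

\section{Equilibria Parameterized by Duplex Intensity}

For an outcome with $p,Q>0$, put
\[
E:=\frac{pQ}{e},\qquad d:=\frac DE,
\]
and call $d$ its \emph{duplex intensity}. We write $x^+=\max\{x,0\}$.

\subsection{The Duplex Profit Function}

Define, for $x\ge0$,
\[
f(x):=\frac{1}{\max\{\alpha,x\}}+\frac{\theta}{\max\{\gamma\theta,x\}}-1,
\]
and let $k:=\min\{\alpha,\gamma\theta\}>0$. The function $f$ is continuous. It equals $\Delta=1/\alpha+1/\gamma-1$ on $[0,k]$, and it decreases strictly on $[k,\infty)$ with limit $-1$.

\begin{figure}[t]
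\centering
\begin{tikzpicture}[scale=3.2]
\draw[->] (0,0)--(2.7,0) node[right]{$x$};
\draw[->] (0,-0.42)--(0,0.68) node[above]{$f(x)$};
\draw[thick] (0,0.5385)--(0.78,0.5385);
\draw[thick,domain=0.78:1.3,smooth] plot (\x,{0.6/\x-0.2308});
\draw[thick,domain=1.3:2.6,smooth] plot (\x,{1.6/\x-1});
\draw[dashed] (0.78,0.5385)--(0.78,0) node[below]{$\gamma\theta$};
\draw[dashed] (1.3,0.2308)--(1.3,0) node[below]{$\alpha$};
\node[left] at (0,0.5385) {$\Delta$};
\fill (1.6,0) circle (0.016);
\node[above right] at (1.6,0) {$d$};
\end{tikzpicture}
\caption{The function $f$ for $\alpha=\gamma=1.3$ and $\theta=0.6$. Solo mining is active to the left of $\gamma\theta$, and solo inference to the left of $\alpha$. Here the zero $d$ lies beyond both kinks, so only duplex work is active.}
\label{fig:f}
\end{figure}

\begin{lemma}[Reduction to one variable]\label{lem:reduction}
Duplex intensity is a bijection from the set of equilibria to the set of solutions of
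\begin{equation}\label{eq:star}
d\ge0,\qquad f(d)\le0,\qquad d\,f(d)=0. \tag{$*$}
\end{equation}
The equilibrium of intensity $d$ is given by
\begin{equation}\label{eq:formulas}
\begin{gathered}
p=\frac{\alpha e}{\max\{\alpha,d\}},\qquad Q=\cD(p),\qquad P=\frac{\theta pQ}{R},\qquad E=\frac{pQ}{e},\\[2pt]
D=dE,\qquad L=\Bigl(1-\frac d\alpha\Bigr)^{+}E,\qquad M=\Bigl(\theta-\frac d\gamma\Bigr)^{+}E,\qquad S=\max\Bigl\{\theta,\frac d\gamma\Bigr\}E.
\end{gathered}
\end{equation}
It fails to be robust exactly when $d=\alpha$, or $d=\gamma\theta$, or $d=\Delta=0$.
\end{lemma}

\begin{proof}
Take any outcome with $S,Q>0$ that satisfies~\eqref{eq:accounting}. Since $pQ=eE$ and $PR=e\theta E$,
\[
\frac{\pi_L}{e}=\frac EQ-1,\qquad
\frac{\pi_M}{e}=\frac{\theta E}{S}-1,\qquad
\frac{\pi_D}{e}=\frac{E}{\alpha Q}+\frac{\theta E}{\gamma S}-1.
\]
As $L=Q-D/\alpha$, the entry conditions for $L$ say that $Q\ge D/\alpha$ and $Q\ge E$, with at least one equality. Those for $M$ say the same of $S\ge D/\gamma$ and $S\ge\theta E$. Together they are therefore equivalent to
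\begin{equation}\label{eq:max}
Q=\max\{E,\,D/\alpha\},\qquad S=\max\{\theta E,\,D/\gamma\}.
\end{equation}
Substituting~\eqref{eq:max} gives $\pi_D=e f(d)$, which turns the entry conditions for $D$ into~\eqref{eq:star}. So the outcome is an equilibrium if and only if \eqref{eq:max} and~\eqref{eq:star} hold.

In an equilibrium, \eqref{eq:accounting} and~\eqref{eq:max} give~\eqref{eq:formulas}, because $p=eE/Q$ and $\max\{a,b\}=b+(a-b)^+$. Conversely, given a solution $d$ of~\eqref{eq:star}, define an outcome by~\eqref{eq:formulas}. Then $0<p\le e$, so $Q\ge\cD(e)>0$ and $E,S>0$. The same two identities give \eqref{eq:max} and~\eqref{eq:accounting}, so this outcome is an equilibrium of intensity $d$.

Finally, $L=\pi_L=0$ means a tie in the first maximum of~\eqref{eq:max}, that is, $d=\alpha$. Likewise $M=\pi_M=0$ means $d=\gamma\theta$, and $D=\pi_D=0$ means $d=0$ and $f(0)=\Delta=0$.
\end{proof}

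\subsection{Equilibrium Characterization}

Let $\tlow:=\alpha-1$ and $\thigh:=1/(\gamma-1)$. Since $\alpha\gamma\Delta=1-\tlow/\thigh$, we have $\tlow<\thigh$ whenever $\Delta>0$.

\begin{theorem}[{Pass~\cite[Section~3.2]{Pass}}]\label{thm:main}
Assume~\eqref{eq:primitives}, and let $\cD$ be weakly decreasing with $\cD(e)>0$. The equilibria of Definition~\ref{def:eq} all have $Q=\cD(p)$ and $P=\theta p\,\cD(p)/R$, and are as follows.
\begin{enumerate}
\item If $\Delta\ne0$, there is exactly one equilibrium. Its active activities, inference price and allocation are those of Table~\ref{tab:main}. It is non-robust if $\Delta>0$ and $\theta\in\{\tlow,\thigh\}$, and robust otherwise.
\item If $\Delta=0$, every equilibrium has $p=e$. There is exactly one for each $D\in[0,\min\{\alpha Q,\gamma\theta Q\}]$, with $M=\theta Q-D/\gamma$ and $L=Q-D/\alpha$, and there are no others.
\end{enumerate}
\end{theorem}

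\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.7}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{llcccc}
\toprule
Active & Parameters & $p$ & $M$ & $D$ & $L$\\
\midrule
$M,L$ & $\Delta<0$ & $e$ & $\theta Q$ & $0$ & $Q$\\
$D,L$ & $\Delta>0$, $\theta<\tlow$ & $e$ & $0$ & $\frac{\alpha\theta}{\alpha-1}Q$ & $\bigl(1-\frac{\theta}{\alpha-1}\bigr)Q$\\
$D$ & $\Delta>0$, $\tlow\le\theta\le\thigh$ & $\frac{\alpha e}{1+\theta}$ & $0$ & $\alpha Q$ & $0$\\
$M,D$ & $\Delta>0$, $\theta>\thigh$ & $\alpha e\bigl(1-\frac1\gamma\bigr)$ & $\bigl(\frac{\theta p}{e}-\frac\alpha\gamma\bigr)Q$ & $\alpha Q$ & $0$\\
\bottomrule
\end{tabular}
\caption{The equilibrium for $\Delta\ne0$, with $Q=\cD(p)$. From top to bottom, the rows are Bitconia, Fortessia, pure Duplexia (with its boundary points) and mixed Duplexia.}
\label{tab:main}
\end{table}

\paragraph{Proof overview.}
The shape of $f$ tells us the solution set of~\eqref{eq:star}. When $f$ has a single zero, the sign of $f$ at each kink tells us on which side of that kink the zero lies.

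\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduction}, it suffices to solve~\eqref{eq:star} and substitute in~\eqref{eq:formulas}.

If $\Delta<0$, then $f<0$ everywhere, so $d=0$ is the only solution, and its equilibrium is robust. If $\Delta=0$, the solutions are the points of $[0,k]$. In both cases $d\le k$, so \eqref{eq:formulas} reads $p=e$, $E=Q$, $D=dQ$, $M=\theta Q-D/\gamma$ and $L=Q-D/\alpha$. This gives the first row of the table and part~2.

If $\Delta>0$, the only solution is the unique zero $d$ of $f$, and $d>k$. The function $f$ is positive to the left of $d$ and negative to the right. Its values at the kinks are
\[
f(\alpha)=\min\Bigl\{\Delta,\ \frac{1+\theta}{\alpha}-1\Bigr\},\qquad
f(\gamma\theta)=\min\Bigl\{\Delta,\ \frac{1+\theta}{\gamma\theta}-1\Bigr\}.
\]
Hence, with $\sgn0=0$,
\begin{equation}\label{eq:signs}
\sgn(d-\alpha)=\sgn(\theta-\tlow),\qquad \sgn(d-\gamma\theta)=\sgn(\thigh-\theta).
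\end{equation}
By Lemma~\ref{lem:reduction}, then, $D$ is active, $L$ is active exactly when $\theta<\tlow$, $M$ is active exactly when $\theta>\thigh$, and robustness fails exactly at the two thresholds. Moreover, \eqref{eq:signs} resolves both maxima in the equation $f(d)=0$, which becomes
\[
\frac1\alpha+\frac\theta d=1\quad(\theta<\tlow),\qquad
\frac{1+\theta}{d}=1\quad(\tlow\le\theta\le\thigh),\qquad
\frac1d+\frac1\gamma=1\quad(\theta>\thigh).
\]
In the first range $\alpha>1$ and $d=\alpha\theta/(\alpha-1)<\alpha$, so $p=e$, $E=Q$, and \eqref{eq:formulas} is the second row. In the other two $d\ge\alpha$, so \eqref{eq:formulas} gives $p=\alpha e/d$, $L=0$, $D=\alpha Q$ and $M=(\theta p/e-\alpha/\gamma)^+Q$. These are the last two rows.
\end{proof}

\section{Security and Useful Output}

The informal statement of the main theorem in~\cite[Theorem~1]{Pass} also compares each regime with Bitconia at the same $\theta$, where $Q=\cD(e)$ and $S=\theta\,\cD(e)$. That statement assumes strictly decreasing demand, and spending that rises as the price falls. The comparisons follow from~\eqref{eq:formulas}.

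\begin{corollary}[Comparison with Bitconia]\label{cor:compare}
Under the assumptions of Theorem~\ref{thm:main}, let $\Delta>0$.
\begin{enumerate}
\item If $\theta<\tlow$, then $Q=\cD(e)$ and $S>\theta\,\cD(e)$.
\item If $\theta>\tlow$, then $p<e$. If $\cD$ is strictly decreasing on $[p,e]$, then $Q>\cD(e)$. If spending $x\,\cD(x)$ is strictly decreasing on $[p,e]$, then $S>\theta\,\cD(e)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $E=Q=\cD(e)$, and $d>\gamma\theta$ by~\eqref{eq:signs}, so $S=dE/\gamma>\theta\,\cD(e)$. In the second case $d>\alpha$ by~\eqref{eq:signs}, so $p<e$. The remaining claims follow from $Q=\cD(p)$ and $S\ge\theta E=\theta p\,\cD(p)/e$.
\end{proof}

\end{document}
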